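\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Diag}{\operatorname{Diag}}

\title{The Exact Gap of Near Rank-One Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garner, Lerman and Zhang proposed relaxing the rank-one condition of a lifted quadratic program by confining all but the largest eigenvalue to $[0,\delta]$. This paper determines how small $\delta$ must be. For the problem of finding a shortest real vector outside $m$ centered slabs, we compute, in every dimension, the largest optimal value consistent with a feasible matrix of given spectrum. The answer depends only on the top two eigenvalues, is defined by a ratio of elliptic integrals, and is attained by Poncelet polygons. If the relaxation has value one and $m\geq3$, the worst gap is $(4+o(1))(\delta/4)^{1/(m-1)}$ as $\delta\to0$. A fixed approximation ratio $\gamma>1$ is guaranteed only once $\delta$ is of order $((\sqrt\gamma-1)/(\sqrt\gamma+1))^m$. The exponent and the exponential rate remain exact for positive semidefinite constraints of any rank. The proof rests on a weighted strengthening of the zone theorem of Jiang and Polyanskii, and it yields a deterministic rounding algorithm.
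\end{abstract}

\section{Introduction}
Many nonconvex quadratic programs are treated by replacing $\bx\bx^\top$ with a positive semidefinite matrix $\bX$ \cite{LMSYZ}. A feasible matrix of rank one gives a feasible vector of the same cost. It is tempting to expect that a feasible matrix with a very small second eigenvalue is almost as good.

Optimization with constraints on ordered eigenvalues \cite{GLZ1,IL} makes it possible to ask for such matrices directly. Garner, Lerman and Zhang \cite{GLZ2} do so for the problem
\begin{align}\label{eq:qp}
v_0:=\min&\;\|\bx\|^2\\
\text{s.t.}&\;\bx^\top\bA_i\bx\geq1,\; i=1,\hdots,m,\quad \bx\in\R^n,\nonumber
\end{align}
where the $\bA_i$ are nonzero and positive semidefinite. We assume $m,n\geq2$. Write $\lambda_1\geq\cdots\geq\lambda_n$ for eigenvalues and let
\[
\cF:=\{\bX\succeq\bm0\;|\;\langle\bA_i,\bX\rangle\geq1,\;i=1,\hdots,m\}.
\]
Their two substitutes for the rank condition lead to the models
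\begin{align}
v_\delta&:=\min\{\Tr\bX\;|\;\bX\in\cF,\;\lambda_1(\bX)\geq\delta\geq\lambda_2(\bX)\},\label{eq:delta}\\
\hat v_\alpha&:=\min\{\Tr\bX\;|\;\bX\in\cF,\;\lambda_i(\bX)\geq\alpha_i\lambda_{i+1}(\bX),\;i<n\},\label{eq:alpha}
\end{align}
with $\delta>0$ and $\alpha_i\geq1$. Using \eqref{eq:delta} with $\delta=10^{-6}$, they solved 38 of 40 random planar instances, and they left approximation guarantees open. Related work on spectral constraints describes convex hulls \cite{Zhao} and conditions for exact convex reformulation \cite{CDRS}, which are different questions.

Two earlier bounds apply to any $\bX\in\cF$. The randomized rounding of Luo, Sidiropoulos, Tseng and Zhang \cite{LSTZ} gives $v_0\leq(27m^2/\pi)\Tr\bX$, and they showed the order $m^2$ is necessary. When the $\bA_i$ have rank one, the zone theorem \cite{JP,OM} implies $v_0\leq\lambda_1(\bX)/\sin^2(\pi/2m)$. Both factors stay of order $m^2$ as $\lambda_2(\bX)\to0$, so neither explains what \eqref{eq:delta} and \eqref{eq:alpha} gain.

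This paper asks how close to rank one a feasible matrix must be before a comparably good vector has to exist. We define an explicit function $\Phi_m$ and prove, for rank-one constraints, that
\begin{equation}\label{eq:main}
v_0\leq\Phi_m\big(\lambda_1(\bX),\lambda_2(\bX)\big)\quad\text{for all }\bX\in\cF.
\end{equation}
Equality is possible for every $m$, every $n$ and every spectrum (Theorem~\ref{thm:main}). At $\lambda_1=\lambda_2$ this is the bound from the zone theorem, and otherwise it is strictly stronger. It gives the exact worst-case gaps of \eqref{eq:delta} and \eqref{eq:alpha} (Corollary~\ref{cor:models}). It also shows that $\lambda_2/\lambda_1$ must be exponentially small in $m$ to guarantee any constant ratio (Theorem~\ref{thm:rates}).

In the plane, the argument uses the classical invariant measure behind Jacobi's proof of Poncelet's closure theorem \cite{Jacobi,King}. To pass to higher dimensions, we show that the zone theorem remains true when widths are measured by any density which decreases away from a pole (Theorem~\ref{thm:weighted}).

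\begin{remark}
The sharp bound \eqref{eq:main} also holds for constraints of any rank when $\bX$ has rank two, and hence whenever $n=2$. With no restriction on either rank, we prove it only after replacing $\lambda_1$ by $\Tr\bX$ and $\lambda_2$ by $m^3\lambda_2/2$. An objective $\bx^\top\bm C\bx$ with $\bm C\succ\bm0$ is covered by using the eigenvalues of $\bm C^{1/2}\bX\bm C^{1/2}$.
\end{remark}

\section{Motivating Examples}
Three examples show the range of behavior which a general bound has to capture.

\subsection{Bounded Data}
Suppose $\Tr\bA_i\leq L$ for all $i$, and let $\bX\in\cF$ have $\lambda_2\leq\delta<1/L$ and top unit eigenvector $\bc$. Then $\lambda_1\bc^\top\bA_i\bc\geq1-L\delta$, and rescaling $\bc$ gives $v_0\leq\lambda_1/(1-L\delta)$. So on a fixed instance the gap is $\mathcal O(\delta)$, which agrees with the good results in \cite{GLZ2}. This estimate says nothing once $L\geq1/\delta$.

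\subsection{Three Constraints}
For $0<\delta<1$, consider the planar constraints
\[
x_2^2\geq\delta,\qquad\Big(\sqrt{1+2\sqrt\delta}\;x_1\pm x_2\Big)^2\geq(1+\sqrt\delta)^2.
\]
The matrix $\Diag(1,\delta)$ satisfies their lifted versions with equality and costs $1+\delta$. A feasible vector has either $|x_2|\geq1+\sqrt\delta$, or both $x_2^2\geq\delta$ and $x_1^2\geq1+2\sqrt\delta$. In each case $\|\bx\|^2\geq(1+\sqrt\delta)^2$, so the gap is at least $2\sqrt\delta$. Moreover, no multiple of the top eigenvector is feasible, so the projection rounding of \cite{GLZ2} fails on this matrix.

\subsection{Many Constraints}
The experiments in \cite{GLZ2} use $m=5,10,25$ and $50$. For $\delta=10^{-6}$ and $v_\delta=1$, the estimates in Lemma~\ref{lem:rate} show that the largest possible values of $v_0$ are approximately
\[
1.09,\qquad2.05,\qquad9.6,\qquad37,
\]
respectively. To certify an error of one percent with $m=50$ from the spectrum alone, one needs $\delta\approx10^{-127}$.

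\section{An Equivalent Reformulation}
Feasibility in \eqref{eq:qp} is preserved by scaling up. Hence $v_0>v$ if and only if the sets $\{\bx\;|\;\bx^\top\bA_i\bx<1\}$ cover the sphere of radius $\sqrt v$. In this section we solve this covering problem in the plane. We first define the function which appears in the answer.

\begin{definition}\label{def:phi}
For $a,b>0$ and $v>\max\{a,b\}$, let
\begin{gather*}
\mu:=\frac a{v-a},\qquad\nu:=\frac b{v-b},\qquad h(s):=\frac1{\sqrt{s(s+\mu)(s+\nu)}},\\
W(a,b;v):=\frac{\int_1^\infty h(s)\,ds}{\int_0^\infty h(s)\,ds}.
\end{gather*}
For real $m>1$, let $\Phi_m(a,b)$ be the solution $v$ of $W(a,b;v)=1/m$. We also set $\Phi_m(a,0):=a$.
\end{definition}

\begin{lemma}\label{lem:phi}
For $a,b>0$, the function $\Phi_m(a,b)$ is well defined, symmetric and homogeneous of degree one. It is continuous and strictly increasing in each of $a$, $b$ and $m$. Moreover,
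\[
\Phi_2(a,b)=a+b,\qquad\Phi_m(a,a)=\frac a{\sin^2(\pi/2m)}.
\]
\end{lemma}
\begin{proof}
Raising $\mu$ to $\mu'$ multiplies $h$ by $\sqrt{(s+\mu)/(s+\mu')}$. This factor is strictly increasing in $s$, so the share of the integral carried by $[1,\infty)$ strictly increases. The same holds for $\nu$. Thus the continuous function $W$ is strictly increasing in $a$ and $b$ and strictly decreasing in $v$.

Direct integration gives $W(a,a;v)=\frac2\pi\arcsin\sqrt{a/v}$. This settles the case $a=b$, and by monotonicity it shows $W\to0$ as $v\to\infty$ in all cases. If $a>b$ and $v\downarrow a$, then $\mu\to\infty$ while $\nu$ has a finite positive limit. So $\sqrt\mu\int_0^1h\leq2/\sqrt\nu$ stays bounded and $\sqrt\mu\int_1^\infty h\to\infty$ by Fatou's lemma, which gives $W\to1$. Hence $\Phi_m$ is well defined, and its listed properties follow from those of $W$.

Finally, the map $s\mapsto\mu\nu/s$ preserves the measure $h(s)\,ds$. Therefore $W=1/2$ when $\mu\nu=1$, that is, when $v=a+b$.
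\end{proof}

Now fix $v>a\geq b>0$. Let $\rho$ be the probability density on the circle $\R/\pi\mathbb Z$ with
\begin{equation}\label{eq:rho}
\rho(\theta)\;\propto\;\Big(\frac{\cos^2\theta}\mu+\frac{\sin^2\theta}\nu\Big)^{-1/2}.
\end{equation}
It is even, and it is nonincreasing on $[0,\pi/2]$ because $\nu\leq\mu$. We call $\int_J\rho$ the mass of a set $J$. For $\bg\in\R^2$, the constraint $(\bg^\top\bx)^2\geq1$ excludes the directions
\[
J(\bg):=\{\theta\in\R/\pi\mathbb Z\;|\;v(g_1\cos\theta+g_2\sin\theta)^2<1\}.
\]
The next lemma is the invariance which underlies Poncelet's theorem \cite{Jacobi,King}. We include a proof in the form we need.

\begin{lemma}\label{lem:jacobi}
If $ag_1^2+bg_2^2=1$, then $J(\bg)$ is an open arc of mass $W(a,b;v)$, and every open arc of this mass arises in this way. If $ag_1^2+bg_2^2\geq1$, then $J(\bg)$ is contained in such an arc.
\end{lemma}
\begin{proof}
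Let $\bp(\theta):=\sqrt v(\cos\theta,\sin\theta)$ and $q(\bx):=x_1^2/a+x_2^2/b-1$. Then $\rho(\theta)$ is proportional to $q(\bp(\theta))^{-1/2}$.

Suppose $ag_1^2+bg_2^2=1$. The line $\bg^\top\bx=1$ touches the ellipse $q=0$ at $\bz:=(ag_1,bg_2)$, which lies inside the circle of radius $\sqrt v$. The line meets that circle at $\bp(\theta_\pm)$, where
\[
\theta_\pm=\arg\bg\pm\arccos\frac1{\sqrt v\,\|\bg\|},\qquad J(\bg)=(\theta_+,\theta_-+\pi).
\]
Write $\bp(\theta_\pm)=\bz\pm\ell_\pm\bm e$, with $\ell_\pm>0$ and $\bm e$ a unit vector along the line. By tangency, $q(\bz+s\bm e)$ is a positive multiple of $s^2$. Hence $\rho(\theta_+)\ell_+=\rho(\theta_-)\ell_-$.

Let $\bg$ move smoothly along the curve $ag_1^2+bg_2^2=1$, so that $\dot\bg^\top\bz=0$. Differentiating $\bg^\top\bp(\theta_\pm)=1$ gives
\[
\pm\ell_\pm\,\dot\bg^\top\bm e\mp\sqrt{v\|\bg\|^2-1}\;\dot\theta_\pm=0.
\]
Thus $\dot\theta_+/\ell_+=\dot\theta_-/\ell_-$, and so $\rho(\theta_+)\dot\theta_+=\rho(\theta_-)\dot\theta_-$. The mass of $J(\bg)$ is therefore constant.

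To evaluate it, take $\bg=(0,1/\sqrt b)$, for which $J(\bg)=\{\theta\;|\;\nu\cot^2\theta>1\}$. The substitution $s=\nu\cot^2\theta$ on $(0,\pi/2)$ gives
\begin{equation}\label{eq:subst}
\Big(\frac{\cos^2\theta}\mu+\frac{\sin^2\theta}\nu\Big)^{-1/2}|d\theta|=\frac{\sqrt{\mu\nu}}2\,h(s)\,|ds|,
\end{equation}
so the mass is $W(a,b;v)$. As $\bg$ winds once around the origin, $\theta_+$ takes every value, and an arc is determined by its initial point and its mass. The last claim follows by scaling $\bg$ down.
\end{proof}

So in the plane, all rank-one constraints which are tight at $\Diag(a,b)$ exclude the same mass. The worst instance arranges the excluded arcs without overlap.

\begin{theorem}\label{thm:plane}
\begin{enumerate}
\item[(i)] If $\bX\in\cF$ has rank two, then \eqref{eq:main} holds, whatever the ranks of the $\bA_i$.
\item[(ii)] For all $m,n\geq2$ and $a\geq b>0$, there are rank-one matrices $\bA_i$, supported on the first two coordinates, such that $\Diag(a,b,0,\hdots,0)$ minimizes the trace over $\cF$ and $v_0=\Phi_m(a,b)$.
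\end{enumerate}
\end{theorem}
\begin{proof}
(i) Restrict the problem to the range of $\bX$, so that $\bX=\Diag(a,b)$. Let $v:=\Phi_m(a,b)$, and note that $v\geq a+b$ by Lemma~\ref{lem:phi}. Write $\bA_i=t_i\bm I+\bw_i\bw_i^\top$ with $t_i\geq0$. If $t_iv\geq1$, constraint $i$ holds on the whole circle $\|\bx\|^2=v$. Otherwise, on that circle it reads $(\bg_i^\top\bx)^2\geq1$ with $\bg_i:=\bw_i/\sqrt{1-t_iv}$, and
\[
\bg_i^\top\bX\bg_i\geq\frac{1-t_i(a+b)}{1-t_iv}\geq1.
\]
By Lemma~\ref{lem:jacobi}, the excluded directions lie in $m$ open arcs of mass $1/m$. If these arcs covered the circle, two would overlap by connectedness, and their union would have mass less than one. So some direction is not excluded, and $v_0\leq v$.

(ii) Take $n=2$ and $v:=\Phi_m(a,b)$. Divide $\R/\pi\mathbb Z$ into $m$ consecutive arcs of mass $1/m$. By Lemma~\ref{lem:jacobi}, their interiors are sets $J(\bg_j)$ with $\bg_j^\top\Diag(a,b)\bg_j=1$. Put $\bA_j:=\bg_j\bg_j^\top$. Every $\bx$ with $\|\bx\|^2=v$ has $(\bg_j^\top\bx)^2\leq1$ for some $j$, so no shorter vector is feasible. With (i), this gives $v_0=v$.

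Let arc $j$ have endpoints $\phi_j\pm\beta_j$, where $0<\beta_j<\pi/2$. The sum of the terms $e^{2\mathrm i(\phi_j+\beta_j)}-e^{2\mathrm i(\phi_j-\beta_j)}$ telescopes to zero, so $\sum_j\sin(2\beta_j)e^{2\mathrm i\phi_j}=0$. Since $\bg_j$ is orthogonal to $(\cos\phi_j,\sin\phi_j)$, this says that $\sum_j\sin(2\beta_j)\bA_j/\|\bg_j\|^2$ is a multiple of $\bm I$. Hence $\bm I=\sum_jy_j\bA_j$ with all $y_j>0$, and every $\bY\in\cF$ has $\Tr\bY\geq\sum_jy_j=a+b$. Padding with zeros gives the result for any $n$.
\end{proof}

The lines $\bg_j^\top\bx=\pm1$ in (ii) form closed polygons inscribed in a circle and circumscribed about an ellipse, that is, Poncelet polygons. For $a=b$ the directions are equally spaced, as in the lower bound of \cite{LSTZ}. Note that in (ii) the nearly rank-one matrix also solves the ordinary semidefinite relaxation. So our lower bounds apply equally when a semidefinite solver returns a matrix which looks numerically like rank one.

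\section{A Weighted Zone Theorem}
In higher dimensions any two centered slabs overlap on the sphere, so adding up the measures of the excluded sets is wasteful. We instead keep the planar measure and evaluate each slab in its own plane.

\subsection{Zones Revisited}
Let $\angle(\cdot,\cdot)$ be the angular distance on the unit sphere $S^{n-1}$. The cap with center $\bc$ and radius $t\in(0,\pi/2]$, and the zone with normal $\bu$ and half-width $\beta\in(0,\pi/2]$, are
\begin{align*}
B(\bc,t)&:=\{\bx\in S^{n-1}\;|\;\angle(\bx,\bc)\leq t\},\\
Z(\bu,\beta)&:=\{\bx\in S^{n-1}\;|\;|\bu^\top\bx|<\sin\beta\}.
\end{align*}
We use the following result, conjectured by L.~Fejes T\'oth. See \cite{OM} for another proof with equal widths, and \cite{GKP} for an extension to segments which are not centered.

\begin{theorem}[Theorem 1, \cite{JP}]\label{thm:jp}
If finitely many zones cover $S^{n-1}$, then their half-widths sum to at least $\pi/2$.
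\end{theorem}

\subsection{Truncated Widths}
Jiang and Polyanskii deduced that zones covering a cap of radius $t$ have total width at least $2t$ \cite[Corollary 8]{JP}. We need to charge each zone only for the part of its width which lies inside the cap.

\begin{definition}
Let $Z=Z(\bu,\beta)$, $B=B(\bc,t)$ and $d=\angle(\bc,\bu)$. Put $P_\beta:=\{\phi\in\R\;|\;|\cos\phi|<\sin\beta\}$. The shadow of $Z$ at $\bc$ and the truncated width of $Z$ in $B$ are
\begin{align*}
S(Z,\bc)&:=\{\theta\in[-\pi/2,\pi/2]\;|\;d-\theta\in P_\beta\},\\
\omega(Z,B)&:=\big|S(Z,\bc)\cap[-t,t]\big|=\big|P_\beta\cap[d-t,d+t]\big|,
\end{align*}
where $|\cdot|$ denotes length.
\end{definition}

In words, $\omega(Z,B)$ is the length which $Z$ covers on the diameter of $B$ pointing toward $\bu$. If this is less than the full width of $Z$, then the zone can be avoided by shrinking the cap.

\begin{lemma}\label{lem:shrink}
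Suppose $\omega(Z,B)<\min\{2\beta,2t\}$. Then there is a cap $B'=B(\bc',t')\subseteq B$, disjoint from $Z$, with $2t'=2t-\omega(Z,B)$. Moreover, $\omega(Z',B')\leq\omega(Z',B)$ for every zone $Z'$.
\end{lemma}
\begin{proof}
The components of $P_\beta$ are open intervals of length $2\beta$, so none is contained in $[d-t,d+t]$. Hence $[d-t,d+t]\setminus P_\beta$ is a single interval $[d'-t',d'+t']$. Here $2t'=2t-\omega(Z,B)>0$ and $|d'-d|\leq t-t'$.

Parametrize a great circle by arc length as $\bm y(\phi)$, with $\bm y(0)=\bu$ and $\bm y(d)=\bc$. Set $\bc':=\bm y(d')$. Then $\angle(\bc,\bc')\leq t-t'$, so $B'\subseteq B$.

The interval $[d'-t',d'+t']$ lies in one component of $\R\setminus P_\beta$. So $|d'-k\pi|+t'\leq\pi/2-\beta$ for some integer $k$. Every point of $B'$ is then within angle $\pi/2-\beta$ of $\bm y(k\pi)=\pm\bu$, and thus lies outside $Z$.

Finally, let $Z'$ have normal $\bu'$. Then $|\angle(\bc',\bu')-\angle(\bc,\bu')|\leq t-t'$. So the interval which defines $\omega(Z',B')$ is contained in the one which defines $\omega(Z',B)$.
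\end{proof}

Repeating this step leaves only zones which are charged their full width.

\begin{lemma}\label{lem:local}
If the zones $Z_1,\hdots,Z_m$ cover $B=B(\bc,t)$, then $\sum_i\omega(Z_i,B)\geq2t$.
\end{lemma}
\begin{proof}
Suppose the sum is less than $2t$. While some zone has $\omega(Z_i,B)<2\beta_i$, shrink the cap by Lemma~\ref{lem:shrink} and discard that zone. The remaining zones cover the new cap. The diameter falls by $\omega(Z_i,B)$ and the sum falls by at least as much, so the strict inequality persists.

At the end, zones with $\sum_i\beta_i<t$ cover a cap $B(\bc,t)$. By symmetry they also cover $B(-\bc,t)$. After adding $Z(\bc,\pi/2-t)$ if $t<\pi/2$, they cover the sphere. This contradicts Theorem~\ref{thm:jp}.
\end{proof}

We now average over concentric caps to obtain the main result of this section. A constant density gives back Theorem~\ref{thm:jp}.

\begin{theorem}\label{thm:weighted}
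Let $\rho$ be a continuous even probability density on $[-\pi/2,\pi/2]$ which is nonincreasing on $[0,\pi/2]$. If the zones $Z_1,\hdots,Z_m$ cover $S^{n-1}$, then for every $\bc\in S^{n-1}$,
\[
\sum_{i=1}^m\int_{S(Z_i,\bc)}\rho(\theta)\,d\theta\geq1.
\]
\end{theorem}
\begin{proof}
For $0\leq y<\rho(0)$, the set $\{\rho>y\}$ is an interval with endpoints $\pm t(y)$, where $t(y)>0$. Fubini's theorem gives
\begin{equation}\label{eq:layer}
\int_{S(Z_i,\bc)}\rho=\int_0^{\rho(0)}\omega\big(Z_i,B(\bc,t(y))\big)\,dy,\qquad1=\int_0^{\rho(0)}2t(y)\,dy.
\end{equation}
Sum the first identity over $i$ and apply Lemma~\ref{lem:local} for each $y$.
\end{proof}

\section{Gap Analysis}
We now return to \eqref{eq:qp}. We treat rank-one constraints first, then constraints of any rank, and finally derive rates for both.

\subsection{Rank-One Constraints}
\begin{theorem}\label{thm:main}
Suppose $\bA_i=\bg_i\bg_i^\top$ for all $i$. Then $v_0\leq\Phi_m(\lambda_1(\bX),\lambda_2(\bX))$ for every $\bX\in\cF$. Conversely, for every nonzero $\bX\succeq\bm0$ and every $m\geq2$, there is such an instance with $\bX\in\cF$ for which equality holds.
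\end{theorem}
\begin{proof}
Let $a:=\lambda_1(\bX)$ and $b:=\lambda_2(\bX)$, and let $\bc$ be a top unit eigenvector. If $b=0$, then $\sqrt a\,\bc$ is feasible, and equality holds when every $\bg_i=\bc/\sqrt a$. So assume $b>0$, and fix $v>\Phi_m(a,b)$.

We have $v\|\bg_i\|^2>\bg_i^\top\bX\bg_i\geq1$. So the unit vectors $\bx$ for which $\sqrt v\,\bx$ violates constraint $i$ form the zone
\begin{equation}\label{eq:zones}
Z_i:=Z\Big(\frac{\bg_i}{\|\bg_i\|},\;\arcsin\frac1{\sqrt v\,\|\bg_i\|}\Big).
\end{equation}
Let $d_i$ be the angle between $\bc$ and $\bg_i$, and put $\tilde\bg_i:=\|\bg_i\|(\cos d_i,\sin d_i)$. Then $S(Z_i,\bc)=J(\tilde\bg_i)$ modulo $\pi$. Since $\bX\preceq a\bc\bc^\top+b(\bm I-\bc\bc^\top)$,
\[
a\tilde g_{i1}^2+b\tilde g_{i2}^2\geq\bg_i^\top\bX\bg_i\geq1.
\]
With $\rho$ as in \eqref{eq:rho}, Lemma~\ref{lem:jacobi} gives
\begin{equation}\label{eq:mass}
\int_{S(Z_i,\bc)}\rho\leq W(a,b;v)<\frac1m.
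\end{equation}
By Theorem~\ref{thm:weighted} the zones do not cover the sphere, so $v_0\leq v$. Now let $v\downarrow\Phi_m(a,b)$.

For the converse, place the instance of Theorem~\ref{thm:plane}(ii) in the plane of the top two eigenvectors of $\bX$.
\end{proof}

To compare $v_0$ with the trace, define
\[
\Gamma_m(\sigma):=\Phi_m(1-\sigma,\sigma),\qquad0\leq\sigma\leq1/2.
\]
Lemma~\ref{lem:mono} in the appendix shows that $\Gamma_m$ is nondecreasing.

\begin{corollary}\label{cor:models}
Suppose all $\bA_i$ have rank one, or $n=2$. Then
\[
\frac{v_0}{v_\delta}\leq\Gamma_m\Big(\min\Big\{\frac\delta{v_\delta},\frac12\Big\}\Big),\qquad\frac{v_0}{\hat v_\alpha}\leq\Gamma_m\Big(\frac1{1+\alpha_1}\Big).
\]
For all $m,n\geq2$, the first bound is attained for every $\delta>0$ and every prescribed value $v_\delta\geq2\delta$. The second is attained for every choice of the $\alpha_i$.
\end{corollary}
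\begin{proof}
Let $\bX$ solve either model and put $T:=\Tr\bX$. By Theorems~\ref{thm:plane} and \ref{thm:main},
\[
v_0\leq\Phi_m(\lambda_1,\lambda_2)\leq\Phi_m(T-\lambda_2,\lambda_2)=T\,\Gamma_m(\lambda_2/T).
\]
The ratio $\lambda_2/T$ is at most $\min\{\delta/T,1/2\}$ in \eqref{eq:delta} and at most $1/(1+\alpha_1)$ in \eqref{eq:alpha}. For equality, use Theorem~\ref{thm:plane}(ii) with $(a,b)=(T-\delta,\delta)$, where $T\geq2\delta$ is the prescribed value, or with $(a,b)=(\alpha_1,1)$. The diagonal matrix is feasible for the respective model and minimizes the trace over all of $\cF$, so it is optimal.
\end{proof}

In particular, the parameters $\alpha_2,\hdots,\alpha_{n-1}$ have no effect on this worst case.

\subsection{Constraints of Any Rank}
For general $\bA_i$, many small eigenvalues can contribute to the same constraint. We first bound their number. The argument is in the spirit of Barvinok and Pataki \cite{Bar,Pat}, with a perturbation chosen so that $\lambda_2$ cannot grow.

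\begin{lemma}\label{lem:rank}
For every $\bX\in\cF$ there is $\bY\in\cF$ of rank at most $m+1$ with $\Tr\bY=\Tr\bX$ and $\lambda_2(\bY)\leq\lambda_2(\bX)$.
\end{lemma}
\begin{proof}
The matrices in $\cF$ which meet the last two conditions form a compact set. Let $\bY$ maximize $\lambda_1$ over it. Write $\bY=\lambda_1(\bY)\bc\bc^\top+\bY_\perp$, with $\bc$ a top unit eigenvector.

If $\bY_\perp$ has rank greater than $m$, its range contains a unit vector $\bw$ orthogonal to $\bA_1\bc,\hdots,\bA_m\bc$. Then $\bY_t:=\bY+t(\bc\bw^\top+\bw\bc^\top)$ has the same trace and constraint values as $\bY$. It is positive semidefinite for small $t>0$, because $\bc$ and $\bw$ lie in the range of $\bY$.

The quadratic forms of $\bY_t$ and $\bY$ agree on $\bc^\perp$, so $\lambda_2(\bY_t)\leq\lambda_2(\bY)$ by the Courant--Fischer theorem. Also $\bc^\top\bY_t\bc=\lambda_1(\bY)$, while $\bc$ is not an eigenvector of $\bY_t$. Hence $\lambda_1(\bY_t)>\lambda_1(\bY)$, a contradiction.
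\end{proof}

The remaining small eigenvalues can be replaced by a single one, which gives a bound independent of $n$.

\begin{theorem}\label{thm:general}
For positive semidefinite $\bA_i$ of any rank and every $\bX\in\cF$,
\[
v_0\leq\Phi_m\Big(\Tr\bX,\;\frac{m^3}2\lambda_2(\bX)\Big).
\]
\end{theorem}
\begin{proof}
We may assume $b:=\lambda_2(\bX)>0$. Take $\bY$, $\bc$ and $\bY_\perp$ as in the proof of Lemma~\ref{lem:rank}, so that $\Tr\bY_\perp\leq mb$. Let $(t_i,\bu_i)$ be a top eigenpair of the compression of $\bA_i$ to $\bc^\perp$, with $\|\bu_i\|=1$.

By Theorem~\ref{thm:jp} and compactness, there is a unit vector $\bw\in\bc^\perp$ with $(\bu_i^\top\bw)^2\geq\sin^2(\pi/2m)\geq2/m^2$ for all $i$. (This is immediate if $n=2$.) Therefore
\[
\langle\bA_i,\bY_\perp\rangle\leq mb\,t_i\leq\frac{m^3b}2\,\bw^\top\bA_i\bw.
\]
Since $\lambda_1(\bY)\leq\Tr\bX$, the rank-two matrix $(\Tr\bX)\bc\bc^\top+\frac12m^3b\,\bw\bw^\top$ lies in $\cF$. Apply Theorem~\ref{thm:plane}(i) to it.
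\end{proof}

\subsection{Overall Rates}
It remains to express the bounds in elementary functions. For $v>1$, let
\[
r(v):=\frac{\sqrt v-1}{\sqrt v+1}.
\]

\begin{lemma}\label{lem:rate}
Let $m\geq2$, $0<\tau\leq1$ and $v:=\Phi_m(1,\tau)$. Then
\begin{equation}\label{eq:coth}
v\leq\coth^2\Big(\frac{\log(16/\tau)}{2m}\Big).
\end{equation}
Moreover, as $\tau\to0$, uniformly in $m$,
\begin{equation}\label{eq:asym}
\tau=(1+o(1))\,\frac{16v}{v-1}\,r(v)^m.
\end{equation}
\end{lemma}
\begin{proof}
Put $\kappa:=\nu/\mu=\tau(v-1)/(v-\tau)$. From $v\geq1+\tau$ we get $\nu\leq\tau$ and $\tau^2\leq\kappa\leq\tau$. By \eqref{eq:subst},
\[
\sqrt\mu\int_0^\infty h=2\int_0^{\pi/2}\frac{d\theta}{\sqrt{\kappa\cos^2\theta+\sin^2\theta}}=\log\frac{16}\kappa+E(\kappa).
\]
Standard estimates for the complete elliptic integral \cite[(19.9.1), (19.12.1)]{DLMF} state that $E(\kappa)\geq0$ and that $E(\kappa)\to0$ as $\kappa\to0$.

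Next, $(1+\mu)/\mu=v$, so integration gives
\[
\sqrt\mu\int_1^\infty\frac{ds}{s\sqrt{s+\mu}}=\log\frac1{r(v)}.
\]
For $s\geq1$, the integrand lies between $h(s)$ and $\sqrt{1+\nu}\,h(s)$. The equation $m\int_1^\infty h=\int_0^\infty h$ therefore yields
\[
\log\frac{16}\kappa\leq m\log\frac1{r(v)}\leq\sqrt{1+\tau}\,\Big(\log\frac{16}\kappa+E(\kappa)\Big).
\]
The left inequality gives $r(v)\leq(\tau/16)^{1/m}$, which is \eqref{eq:coth}. The two outer terms differ by $\mathcal O(\tau\log(16/\tau)+E(\kappa))$, which tends to zero uniformly in $m$. Hence $\kappa=(16+o(1))r(v)^m$, and \eqref{eq:asym} follows.
\end{proof}

For $0<\sigma\leq1/2$, let $G_m(\sigma)$ be the supremum of $v_0/\Tr\bX$ over all $n$, all instances of \eqref{eq:qp}, and all $\bX\in\cF$ with $\lambda_2(\bX)\leq\sigma\Tr\bX$. The proof of Corollary~\ref{cor:models} shows that the same supremum over rank-one constraints equals $\Gamma_m(\sigma)$. With Theorem~\ref{thm:general}, this gives
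\begin{equation}\label{eq:sandwich}
\Gamma_m(\sigma)\leq G_m(\sigma)\leq\Phi_m(1,m^3\sigma/2).
\end{equation}

\begin{theorem}\label{thm:rates}
\begin{enumerate}
\item[(i)] For fixed $m\geq3$ and $\sigma\to0$,
\begin{align*}
\Gamma_m(\sigma)&=1+(4+o(1))(\sigma/4)^{1/(m-1)},\\
G_m(\sigma)&\leq1+(4+o(1))(m^3\sigma/8)^{1/(m-1)}.
\end{align*}
In particular, $G_m(\sigma)-1=\Theta(\sigma^{1/(m-1)})$.
\item[(ii)] Fix $\gamma>1$, let $m\to\infty$, and put $\sigma_m:=\frac{16\gamma}{\gamma-1}r(\gamma)^m$. The largest $\sigma$ with $\Gamma_m(\sigma)\leq\gamma$ is $(1+o(1))\sigma_m$. The supremum of the $\sigma$ with $G_m(\sigma)\leq\gamma$ lies between $(2+o(1))\sigma_m/m^3$ and $(1+o(1))\sigma_m$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:coth}, $v=\Phi_m(1,\tau)\to1$ as $\tau\to0$, so $r(v)\sim(v-1)/4$. Then \eqref{eq:asym} becomes $\tau\sim4((v-1)/4)^{m-1}$, that is,
\[
\Phi_m(1,\tau)=1+(4+o(1))(\tau/4)^{1/(m-1)}.
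\]
Now use \eqref{eq:sandwich} and the identity $\Gamma_m(\sigma)=(1-\sigma)\Phi_m(1,\sigma/(1-\sigma))$. The factor $1-\sigma$ is absorbed in the error term because $m\geq3$.

(ii) For fixed $\tau>0$ we have $\Phi_m(1,\tau)\to\infty$, since $W$ is positive at every finite $v$. For fixed $m$ it tends to one as $\tau\to0$. So for large $m$, the equation $\Phi_m(1,\tau)=\gamma$ has a solution, and this solution tends to zero. By \eqref{eq:asym} it is asymptotic to $\sigma_m$. With \eqref{eq:sandwich}, this gives the lower estimate for the threshold of $G_m$.

Likewise, for large $m$ the largest $\sigma$ with $\Gamma_m(\sigma)\leq\gamma$ satisfies $\Gamma_m(\sigma)=\gamma$, and it tends to zero. Apply \eqref{eq:asym} with $\tau=\sigma/(1-\sigma)$ and $v=\gamma/(1-\sigma)$. It shows first that $\sigma$ is exponentially small in $m$. Hence $r(v)^m\sim r(\gamma)^m$, and so $\sigma\sim\sigma_m$. The remaining estimate follows from $\Gamma_m\leq G_m$.
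\end{proof}

The two leading constants in (i) differ by the factor $(m^3/2)^{1/(m-1)}$, which is less than four and tends to one as $m$ grows.

\section{Algorithm}
We now turn Theorem~\ref{thm:main} into a rounding procedure with three phases. The first chooses a cap around the top eigenvector, and the second shrinks it. The third follows the proof of Theorem~\ref{thm:jp} in \cite{JP}, which combines Bang's choice of signs \cite{Bang} with the merging of zones. We add a small margin so that the signs can be found quickly by local search.

\begin{algorithm}[ht]
\caption{Rounding for \eqref{eq:qp} with $\bA_i=\bg_i\bg_i^\top$}\label{alg}
\textbf{Input:} a top unit eigenvector $\bc$ of some $\bX\in\cF$ with $\lambda_2>0$; a tolerance $\epsilon\in(0,1]$; a number $v\geq\Phi_{m+\epsilon}(\lambda_1,\lambda_2)$.
\begin{enumerate}
\item Form the zones $Z_i=Z(\bu_i,\beta_i)$ of \eqref{eq:zones} and set $\vartheta:=m/(m+\epsilon)$. Find a cap $B=B(\bc,t)$ with $\sum_i\omega(Z_i,B)\leq2\vartheta t$.
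\item While some zone has $\omega(Z_i,B)<2\beta_i$, update $B=B(\bc,t)$ by Lemma~\ref{lem:shrink} and discard that zone.
\item List the remaining pairs $(\bu_j,\beta_j)$ together with $(\bc,\pi/2-t)$. Add $\eta:=(1-\vartheta)t/(m+1)$ to every half-width. For an index set $I$, write $\beta_I:=\sum_{j\in I}\beta_j$ and $\bw_I:=\sum_{j\in I}\sin(\beta_j)\bu_j$. Let $\bw$ be the sum over the whole list. Repeat the following.
\begin{enumerate}
\item Starting with the widest entry, choose the signs of the $\bu_j$ in turn so that the partial sums of $\bw$ have nondecreasing norm.
\item While $\|\bw\|\leq1$ and $\bu_j^\top\bw<\sin(\beta_j-\eta)$ for some $j$, replace that $\bu_j$ by $-\bu_j$.
\item If $\|\bw\|\leq1$, return $\sqrt v\,\bw/\|\bw\|$.
\item Otherwise let $I$ be the whole list. Remove indices from $I$ one at a time, as long as $\|\bw_I\|>\sin\beta_I$ can be kept. Replace the entries left in $I$ by the single entry $(\bw_I/\|\bw_I\|,\beta_I)$.
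\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}
Algorithm~\ref{alg} returns a feasible point of \eqref{eq:qp} with squared norm $v$. It uses $\mathcal O(nm^6/\epsilon^2)$ exact arithmetic operations and evaluations of elementary functions.
\end{theorem}
\begin{proof}
By the first inequality in \eqref{eq:mass}, the shadows have total mass at most $\vartheta$. So \eqref{eq:layer} shows that the cap in Phase~1 exists. The function $\sum_i\omega(Z_i,B(\bc,t))-2\vartheta t$ is piecewise linear in $t$, has $\mathcal O(m)$ breakpoints, and vanishes at zero. It is therefore enough to test the positive breakpoints and $\pi/2$.

Phase~2 preserves the inequality $\sum_i\omega(Z_i,B)\leq2\vartheta t$, as in Lemma~\ref{lem:local}. It ends with $\sum_i\beta_i\leq\vartheta t$. Thus, throughout Phase~3, the half-widths are at least $\eta$ and sum to at most $\pi/2$, and the largest is at least $\pi/2-t$. It suffices to find a unit vector $\bx$ with
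\begin{equation}\label{eq:goal}
|\angle(\bx,\bu_j)-\pi/2|\geq\beta_j-\eta
\end{equation}
for every entry of the initial list. Such a vector avoids the remaining zones. Also one of $\pm\bx$ lies in $B$, so $\bx$ avoids the discarded zones.

If step (c) returns, then $\bw/\|\bw\|$ satisfies \eqref{eq:goal} for the current list. In step (d), the final set $I$ has at least two elements, and $\|\bw_{I\setminus\{j\}}\|\leq\sin\beta'$ for each $j\in I$, where $\beta':=\beta_I-\beta_j$. As in \cite[Lemma 4]{JP}, the angle between $\bw_I$ and $\bu_j$ is at most $\beta'$. Otherwise the law of cosines and $\|\bw_I\|>\sin(\beta_j+\beta')$ would give
\[
\|\bw_{I\setminus\{j\}}\|^2>\big(\|\bw_I\|-\sin\beta_j\cos\beta'\big)^2+\sin^2\beta_j\sin^2\beta'\geq\sin^2\beta'.
\]
By the triangle inequality, \eqref{eq:goal} for the merged entry implies \eqref{eq:goal} for the entries it replaces. This proves correctness, and there are at most $m$ merges.

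After step (a), $\bw\neq\bm0$ and $\|\bw\|\geq\cos t$. Each sign change in step (b) raises $\|\bw\|^2$ by
\begin{align*}
4\sin\beta_j\,(\sin\beta_j-\bu_j^\top\bw)&\geq2\big(\sin^2\beta_j-\sin^2(\beta_j-\eta)\big)\\
&=2\sin\eta\,\sin(2\beta_j-\eta)\geq2\sin^2\eta.
\end{align*}
So each round has $\mathcal O(t^2/\eta^2)=\mathcal O(m^4/\epsilon^2)$ sign changes, each costing $\mathcal O(mn)$ operations. The other steps cost less.
\end{proof}

Since $\Phi_{m+\epsilon}\to\Phi_m$ as $\epsilon\to0$, the algorithm approaches the best guarantee which can be stated in terms of the spectrum. It needs only a feasible matrix, so it applies to the iterates of the feasible method in \cite{GLZ2}.

\section{Conclusion}
We determined the exact worst-case gap of the near rank-one models \eqref{eq:delta} and \eqref{eq:alpha}, for rank-one constraints in every dimension and for all positive semidefinite constraints in the plane. For constraints of any rank and $m\geq3$, the worst relative gap closes at the rate $(\delta/v_\delta)^{1/(m-1)}$. A constant ratio requires $\delta/v_\delta$ to be exponentially small in $m$. In practice, $\delta$ should therefore be chosen with the scale of the constraint matrices in view.

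Two questions remain. We do not know whether $G_m=\Gamma_m$, that is, whether constraints of higher rank are ever strictly worse. We have also not treated complex variables, where the two-dimensional case already becomes a problem of covering a sphere by caps.

\appendix
\section{Monotonicity of the Worst-Case Ratio}

\begin{lemma}\label{lem:mono}
For $m\geq2$, the function $\Gamma_m$ is nondecreasing on $[0,1/2]$.
\end{lemma}
\begin{proof}
Since $\Gamma_2\equiv1$, let $m>2$. Then $\Gamma_m(\sigma)>1=\Gamma_m(0)$ for $\sigma>0$. We claim that $W(a,b;1)$ does not decrease when $b\leq a$ increases with $a+b<1$ held fixed. Given the claim, let $0<\sigma<\sigma'\leq1/2$ and $v:=\Gamma_m(\sigma)$. By scaling, $W(1-\sigma',\sigma';v)\geq1/m$, and so $\Gamma_m(\sigma')\geq v$.

To prove the claim, note that $a+b<1$ means $\mu\nu<1$. By the symmetry $s\mapsto\mu\nu/s$, the half-line $s\geq\sqrt{\mu\nu}$ carries half of $\int_0^\infty h$. Define
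\[
z:=\frac{(s+\mu)(s+\nu)}{s(\sqrt\mu+\sqrt\nu)^2},\qquad k:=\frac{\sqrt\mu-\sqrt\nu}{\sqrt\mu+\sqrt\nu},\qquad p:=\frac{(\sqrt\mu+\sqrt\nu)^2}{(1+\mu)(1+\nu)}.
\]
On that half-line, $z$ increases from $1$ to $\infty$ and equals $1/p>1$ at $s=1$. Also $(s\,dz/ds)^2=(z-1)(z-k^2)$, and $h(s)$ is proportional to $1/(s\sqrt z)$. Hence
\begin{equation}\label{eq:landen}
2W(a,b;1)=\int_{1/p}^\infty\frac{dz}{\sqrt{z(z-1)(z-k^2)}}\bigg/\int_1^\infty\frac{dz}{\sqrt{z(z-1)(z-k^2)}}.
\end{equation}
The right side increases with $p$. It decreases with $k\in[0,1)$, because raising $k$ multiplies the integrand by a decreasing function of $z$. Furthermore,
\[
(1-p)(1-k^2p)=\Big(\frac{1-\mu\nu}{(1+\mu)(1+\nu)}\Big)^2=(1-a-b)^2.
\]
When $b$ increases with $a+b$ fixed, $k$ decreases, and this identity forces $p$ to increase. Both changes increase \eqref{eq:landen}.
\end{proof}

\end{document}
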